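# Limits of One-Pass Model Selection: A Sharp Pruning Threshold for Factorized Asymptotic Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized asymptotic Bayesian inference (FAB) selects a model in a single run by deleting components that shrink below a threshold $\delta$. Hayashi, Maeda and Fujimaki (2015) argue that it returns the true model provided that it reaches a global optimum. This paper determines when that proviso can be removed for strongly identifiable exponential-family mixtures with $N$ observations. First, we prove that FAB with a vanishing threshold, started at a generic point from which population EM finds the true distribution, is consistent if and only if $\sqrt N\delta\to\infty$. For smaller thresholds, a spurious component keeps at least order $\sqrt N$ observations forever, with probability bounded away from zero. Second, we obtain the limiting path of the weights and every pruning time in the consistent regime. Third, we show that the same threshold governs variational Bayes and minimum message length updates. In a coin-tossing example we compute the whole transition. With a small threshold, FAB there makes the same decision as AIC, and its error probability tends to $\Phi(-\sqrt2)\approx7.9\%$.

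## 1 Introduction

The number of components of a mixture model (MM) is usually chosen by fitting every candidate and comparing approximate marginal log-likelihoods. FAB (Fujimaki and Morinaga, 2012) avoids this outer loop. It starts with too many components and lets a penalty, taken from the factorized information criterion (FIC), drain the superfluous ones.

Consider a $K$-component MM with weights $\beta_k$, $D$-dimensional parameters $\mu_k$ and responsibilities $q_{nk}$. FAB ascends

$$\sum_{n,k}q_{nk}\log\frac{\beta_kf(x_n|\mu_k)}{q_{nk}}-\frac D2\sum_k\log\sum_nq_{nk}-\frac{K-1}{2}\log N \tag{1}$$

by alternating the usual M-step with

$$q_{nk}\propto\beta_kf(x_n|\mu_k)\exp\Big(-\frac{D}{2N\beta_k}\Big). \tag{2}$$

The exponential factor works against light components, which are deleted when they reach the threshold $\delta$.

Hayashi, Maeda and Fujimaki (2015), hereafter HMF, ask what is needed for FAB to find the true number $K'$ of components. They observe that their generalized algorithm increases its objective when $\delta$ is small enough, and they conclude that it returns $K'$ for large $N$ if it converges to a global optimum. This leaves open whether the iteration itself is consistent. The question concerns the dynamics: the terms of order $\log N$ in (1) favor the true model, but they do not enter the update (2).

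This paper answers the question for MMs. From a good start, and for $\delta\to0$,

$$\Pr(\text{FAB returns }K')\to1\quad\Longleftrightarrow\quad\sqrt N\,\delta\to\infty .$$

Thus the global-optimum proviso can be dropped, but only if FAB deletes components that still hold many more than $\sqrt N$ observations. The lower bound holds for every $K>K'$ and every constant strength of the penalty. It also holds from fixed starts arbitrarily close to the true distribution.

We further find the limiting trajectory of the weights and extend both results to variational Bayes (VB). Finally, we solve one example exactly.

## 2 MMs and Pruning

Let $f(x|\mu)$, $x\in\mathbb R^D$, be a regular minimal exponential family with sufficient statistic $x$, mean $\mu$ and covariance $\Sigma(\mu)$. A parameter $\theta=(\beta_k,\mu_k)_{k\le K}$ defines $p_\theta=\sum_k\beta_kf(\cdot|\mu_k)$. The data are i.i.d. from

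$$p^*=\sum_{j=1}^{K'}\pi_jf(\cdot|a_j),\qquad\pi_j>0 .$$

We assume **A1**: the partial derivatives $\partial_\mu^\alpha f(\cdot|a_j)$, for $|\alpha|\le4$ and $j\le K'$, are linearly independent. This is a form of strong identifiability (Chen, 1995). Only Theorem 1(b) uses orders three and four.

One iteration has three steps.

- **Shrinkage.** Replace the weights by $\omega(N\beta_k)$ and normalize.
- **EM.** Perform one ordinary EM update.
- **Pruning.** Delete the components of weight at most $\delta$ and normalize.

We assume **A2**: $\omega\ge0$, and $n-\omega(n)$ is bounded and tends to a constant $\lambda>0$ as $n\to\infty$.

Let $\hat K$ be the number of components that are never pruned. Stopping early can only leave more components.

EM can fail at the population level (Jin et al., 2016). To isolate the pruning mechanism, we use starts from which it succeeds.

**Definition 1.** A *duplicated truth* is a parameter with positive weights $w_k$ whose indices split into groups $I_j$, such that $\mu_k=a_j$ on $I_j$ and $\sum_{k\in I_j}w_k=\pi_j$. For $k\in I_j$, put

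$$W_j(z)=\sum_{i\in I_j}(w_i-z)_+,\qquad\tau_k=\frac{\pi_j}{\lambda}\int_0^{w_k}\frac{dz}{W_j(z)}. \tag{3}$$

The duplicated truth is *generic* if each group has a unique heaviest member, its *leader*, and the numbers $\tau_k$ of the $K-K'$ non-leaders are distinct. A *good start* is a fixed parameter with positive weights and distinct means from which population EM converges to a generic duplicated truth.

**Proposition 1.** *Every generic duplicated truth has a neighborhood in which all parameters with distinct means are good starts.*

### 2.1 Examples of the Class

**Models.** The derivatives in A1 are polynomials multiplied by distinct exponentials. Hence A1 holds for Gaussians with known covariance, products of Poissons, gamma distributions with known shape, and binomials with at least $5K'-1$ trials. It fails for Gaussians with unknown mean and variance.

**FAB.** Update (2) corresponds to $\omega(n)=ne^{-D/(2n)}$, so $\lambda=D/2$. This is the update of Fujimaki and Morinaga, to which HMF refer for MMs. HMF apply the threshold to the eigenvalues of the information blocks $\beta_k\Sigma(\mu_k)$. For unit-variance Gaussians this is exactly our test. In general it changes $\delta$ by bounded factors, which does not affect the proof of Theorem 1.

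**Minimum message length.** The weight update of Figueiredo and Jain (2002), applied to all components simultaneously, has $\omega(n)=(n-D/2)_+$. Again $\lambda=D/2$.

## 3 Derivation of the Threshold

Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *Assume A1 and A2. Run the algorithm from a good start with $K>K'$ components and a threshold $\delta=\delta_N\to0$.*

*(a) If $\sqrt N\delta\to\infty$, then $\Pr(\hat K=K')\to1$.*

*(b) If $\limsup\sqrt N\delta\le b<\infty$, where $\delta=0$ is allowed, then*

$$\liminf_{N\to\infty}\Pr\big(\text{at every iteration, more than }K'\text{ components have weight}\ge cN^{-1/2}\big)\ge e^{-C(1+b)^2}.$$

*The constants $c,C>0$ do not depend on $b$.*

Applying (b) along a subsequence gives the equivalence stated in Section 1.

### 3.1 Large Thresholds

When $\sqrt N\delta\to\infty$, the run has two time scales. The fitted density reaches statistical precision in $O(\sqrt N)$ iterations. The penalty then moves weight within each group, at speed $1/N$, along a deterministic path.

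**Proposition 2.** *In the setting of Theorem 1(a), let $z_j$ solve $\dot z_j=(\lambda/\pi_j)W_j(z_j)$ with $z_j(0)=0$. For each $\tau>0$, the weight of $k\in I_j$ after $\lfloor\tau N\rfloor$ iterations converges in probability to*

$$\pi_j\frac{(w_k-z_j(\tau))_+}{W_j(z_j(\tau))}. \tag{4}$$

*Each non-leader $k$ is pruned at iteration $(\tau_k+o_p(1))N$.*

For example, suppose FAB fits two components to one, and population EM leaves the weights $w<1/2$ and $1-w$. Pruning then takes asymptotically

$$\frac ND\log\frac1{1-2w}$$

iterations, each of which is a pass through the data.

### 3.2 Small Thresholds

The scale $N^{-1/2}$ has the following informal explanation. A redundant component with weight $\beta$ and displacement $u$ fits sampling noise in the second moments when $\beta|u|^2\asymp N^{-1/2}$. As the penalty lowers $\beta$, the component moves outward and preserves this product. The likelihood is nearly indifferent to the exchange while $u$ is small. At $\beta\asymp N^{-1/2}$, however, $u$ is of order one. The likelihood can then supply a constant number of observations per iteration, which offsets the $\lambda$ observations removed by shrinkage.

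The proof of (b) constructs a set of samples, of non-vanishing probability, on which this happens. These samples are slightly overdispersed near each $a_j$, which drives duplicates apart. Farther out they exert a restoring force, which confines the means. We show that the run climbs to a likelihood level that requires a redundant component, and that it keeps at least half of this gain forever.

## 4 Relationship with VB

Take components $\mathcal N(\mu,I)$, a flat prior on the means and a symmetric Dirichlet($\alpha$) prior on the weights. In terms of the expected counts $N\beta_k$, coordinate-ascent VB is our algorithm with

$$\omega(n)=\exp\Big(\psi(n+\alpha)-\frac D{2n}\Big),$$

where $\psi$ is the digamma function. Since $e^{\psi(x)}=x-\frac12+o(1)$, A2 holds with $\lambda=(D+1)/2-\alpha$ whenever this number is positive.

**Corollary 1.** *Let $0<\alpha<(D+1)/2$ and $K>K'$. Run this VB iteration without pruning from a good start. With probability bounded away from zero as $N\to\infty$, more than $K'$ components have expected count at least $c\sqrt N$ at every iteration. Adding a pruning step with $N^{-1/2}\ll\delta\ll1$ makes the selected number of components consistent.*

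This is the range of $\alpha$ in which the *global* VB optimum, under proper priors, empties the redundant components (Wang and Yang, 2024; Pham, Le and Ho, 2026).

## 5 Related Work

| Work | Object studied | Redundant components |
|---|---|---|
| HMF | Global FAB optimum | Removed |
| Wang and Yang; Pham, Le and Ho | Global VB optimum | Emptied if $\alpha<(D+1)/2$ |
| Theorem 1(a) | Iterates, $\sqrt N\delta\to\infty$ | Removed at times $\tau_kN$ |
| Theorem 1(b) | Iterates, $\sqrt N\delta=O(1)$ | Survive with non-vanishing probability |

**FAB Shrinkage.** The closest analysis of the dynamics is by Li, Fujimaki and Miao (2015). For factorial hidden Markov models, they show that FAB eliminates one of two very similar states. In our setting similar components need not stay similar, and the threshold decides whether deletion or separation comes first. Hayashi and Fujimaki (2013) proposed a device to accelerate shrinkage in latent feature models.

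**The EM Algorithm.** Dwivedi et al. (2020) obtained the separation scale $N^{-1/4}$ and the time scale $\sqrt N$ for EM in a symmetric overfitted Gaussian mixture. Zhou et al. (2025) proved a $t^{-2}$ rate for over-parameterized gradient EM. Our Lemma 2 and the first stage of Lemma 4 follow the same Łojasiewicz-type scheme as their local analysis. These works treat unpenalized iterations. We express the updates through the gradient function of Lindsay (1983).

**VB and Bayesian Methods.** Corduneanu and Bishop (2001) used variational pruning to select mixtures. The boundary $(D+1)/2$ appears in Watanabe and Watanabe (2006), and Rousseau and Mengersen (2011) proved emptying for the exact posterior. The results of Pham, Le and Ho also cover approximate optimizers with a controlled objective deficit. They do not assert that coordinate ascent achieves such a deficit.

## 6 A Solvable Example

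Let each observation be the number of heads in two tosses of a coin, minus one. Thus $x\in\{-1,0,1\}$ and $D=1$. The true coin is fair, and we fit a mixture of two coins. A1 holds here up to order two. Define

$$\zeta_N=\frac{\#\{n:\text{the tosses agree}\}-\#\{n:\text{the tosses differ}\}}{\sqrt N},$$

which is asymptotically standard normal, and

$$\zeta^*(b)=\begin{cases}\sqrt2,&0\le b\le1/\sqrt2,\\ b+\dfrac1{2b},&b>1/\sqrt2.\end{cases} \tag{5}$$

**Theorem 2.** *Run FAB with $K=2$ from a good start, with $\delta>0$ and $\sqrt N\delta\to b\in[0,\infty)$. With probability tending to one, $\hat K=2$ if and only if $\zeta_N>\zeta^*(b)$. Hence $\Pr(\hat K\ne K')\to\Phi(-\zeta^*(b))$, where $\Phi$ is the standard normal distribution function.*

The limiting error is about $7.9\%$ for every $b\le1/\sqrt2$. It falls to $6.7\%$ at $b=1$ and $1.2\%$ at $b=2$.

The second component adds one identifiable dimension and raises the maximal log-likelihood by $(\zeta_N)_+^2/2+o_p(1)$. AIC with this dimension count therefore selects it, asymptotically, exactly when $\zeta_N>\sqrt2$. So FAB with a small threshold agrees with AIC sample by sample, with probability tending to one. The objective (1) would reject the retained component, since it charges at least $\frac34\log N-O_p(1)$ for a bounded gain.

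## 7 Conclusion

We showed that one-pass pruning in strongly identifiable MMs is consistent from good starts exactly when its vanishing threshold dominates $N^{-1/2}$. We also found its limiting trajectory and, in one example, its exact error probability. The analysis does not cover Gaussians with unknown variance or the continuous latent variable models of HMF, whose critical thresholds remain to be determined.

## A Proofs

Write $\varepsilon=N^{-1/2}$. Let $P_N$ and $P^*$ denote the empirical and true expectations. Positive constants $c,C$ may change from line to line and never depend on $N$.

### A.1 Local estimates

Fix disjoint closed balls $B_j$ of small radius $r\le1$ around the $a_j$. Let $\|\cdot\|$ be the $C^3$ norm on their union, and write $u=\mu-a_j$ on $B_j$. If all means lie in the balls, set $I_j=\{k:\mu_k\in B_j\}$ and

$$m^0_j=\sum_{k\in I_j}\beta_k-\pi_j,\quad m_j^1=\sum_{k\in I_j}\beta_ku_k,\quad V=\sum_k\beta_k|u_k|^2,\quad\rho=V+\sum_j(|m_j^0|+|m_j^1|).$$

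Call $\theta$ *local* if, in addition, $\rho\le\bar\rho$ for a small constant $\bar\rho\le\min_j\pi_j/2$. Define

$$\ell=P_N\log\frac{p_\theta}{p^*},\qquad G(\mu)=P_N\frac{f(\cdot|\mu)}{p_\theta}-1,\qquad Y(\mu)=P_N\frac{f(\cdot|\mu)}{p^*}-1,$$

$$\Gamma=\sum_k\beta_k\big(G(\mu_k)^2+|\nabla G(\mu_k)|^2\big),\qquad\langle H\rangle=\sum_k\beta_kH(\mu_k)-\sum_j\pi_jH(a_j).$$

Taylor's theorem gives $|\langle H\rangle|\le C\rho\|H\|$. Since $\nabla_\mu f=\Sigma^{-1}(x-\mu)f$, the EM update is

$$\beta_k\mapsto\beta_k(1+G(\mu_k)),\qquad\mu_k\mapsto\mu_k+\Psi(\mu_k),\qquad\Psi=\frac{\Sigma\nabla G}{1+G}. \tag{6}$$

**Lemma 1.** *We have $\mathbb E\|Y\|^2\le C\varepsilon^2$. There are $c_0>0$ and events $\Omega_N$ with $\Pr(\Omega_N)\to1$ on which every local $\theta$ satisfies*

$$\|G-Y\|\le C\rho, \tag{7}$$

$$\langle Y\rangle-C\rho^2\le\ell\le\langle Y\rangle-c\rho^2, \tag{8}$$

$$\ell-\langle G\rangle\ge2c_0\rho^2. \tag{9}$$

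*Proof.* Put $\phi_\mu=f(\cdot|\mu)/p^*$ and $y=p_\theta/p^*-1$. On $B_j$ we have $|\log f(x|\mu)-\log f(x|a_j)|\le Cr(1+|x|)$. Therefore

$$F=C(1+|x|)^{D+4}e^{Cr|x|}\ge1$$

bounds $p^*/p_\theta$ and all derivatives of $\phi_\mu$ up to order $D+4$. Regularity of the family gives $P^*F^4<\infty$ for small $r$. We keep this $F$ when we reduce $r$ further.

Each derivative of $Y$ of order at most $D+4$ is centered and has variance at most $\varepsilon^2P^*F^2$. Sobolev's inequality on the balls gives the first claim.

Expand $y=\langle\phi_\cdot\rangle$ to second order around the $a_j$. The coefficients are $m_j^0$, $m_j^1$ and the matrices $\frac12\sum_{I_j}\beta_ku_ku_k^\top$. These matrices are positive semidefinite with total trace $V/2$, so the coefficient vector has norm comparable to $\rho$. The remainder is at most $CrVF$.

Let $\Omega_N$ be the event that $P_NF^4\le2P^*F^4$ and that the empirical Gram matrix of the functions $\partial^\alpha\phi_{a_j}$, $|\alpha|\le2$, is at least half its expectation. That expectation is positive definite by A1. After reducing $r$, we have $c\rho^2\le P_Ny^2\le C\rho^2$ on $\Omega_N$.

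Now use $|y|\le C\rho F$ and $(1+y)^{-1}\le F$. The identity $G-Y=-P_N[\phi_\mu y/(1+y)]$ gives (7). Moreover, $\langle Y\rangle=P_Ny$ and

$$\ell=P_Ny-\tfrac12P_Ny^2+O(\rho^3),\qquad\langle G\rangle=P_N\frac y{1+y}=P_Ny-P_Ny^2+O(\rho^3).$$

These give (8) and (9) for small $\bar\rho$. ∎

From now on we work on $\Omega_N$.

**Lemma 2.** *Every local $\theta$ satisfies*

$$|G(a_j)|+|\nabla G(a_j)|\le C(\sqrt\Gamma+\rho\|G\|). \tag{10}$$

*For each $M$ there are $c_M,\rho_M>0$ with the following property. If $\theta$ is local, $\rho\le\rho_M$, $\|G\|\le M\rho$ and $\ell\le c_0\rho^2$, then $\Gamma\ge c_M\rho^3$.*

*Proof.* We have $\sum_{I_j}\beta_kG(\mu_k)=(\pi_j+m_j^0)G(a_j)+O(\rho\|G\|)$, and the left side has absolute value at most $\sqrt\Gamma$. The same holds for $\nabla G$. This proves (10). Call its right side $S$.

Let $T_k=G(\mu_k)-G(a_j)-u_k\cdot\nabla G(a_j)$ and fix $\eta\in(0,1]$. If $|u_k|\le\eta$, then

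$$T_k=\tfrac12u_k\cdot(\nabla G(\mu_k)-\nabla G(a_j))+O(\eta|u_k|^2\|G\|).$$

If $|u_k|>\eta$, then $|T_k|\le\eta^{-1}|u_k|(|G(\mu_k)|+S)$. Since $\langle G\rangle=\sum_k\beta_kT_k+O(\rho S)$, the Cauchy–Schwarz inequality yields

$$|\langle G\rangle|\le C\eta^{-1}\sqrt{\rho\Gamma}+C(\eta+\eta^{-1}\sqrt\rho)\rho\|G\|.$$

By (9) the left side is at least $c_0\rho^2$. Choose $\eta$, and then $\rho_M$, so that the last term is at most $c_0\rho^2/2$. ∎

Let $\theta_t$ be the input of the $t$-th EM update. A subscript $t$ denotes evaluation at $\theta_t$. By A2, shrinkage changes each weight by $O(\varepsilon^2)$. Pruning changes each weight by $O(\delta)$. Neither step moves the means.

**Lemma 3.** *Suppose that $\theta_t$ and $\theta_{t+1}$ are local, all updated means lie in the balls, and $\|G_t\|$ is sufficiently small. If nothing is pruned, then*

$$\ell_{t+1}-\ell_t\ge c\Gamma_t-C\varepsilon^2\sum_k|G_{t+1}(\mu_{k,t+1})|. \tag{11}$$

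*Pruning lowers the right side by at most $C\delta\|G_{t+1}\|$.*

*Proof.* Let $\theta^+$ be the EM output. The standard EM inequality bounds its gain from below by

$$\sum_k\beta_k^+\log\frac{\beta_k^+}{\beta_k}+\sum_k\beta_k^+\,\mathrm{KL}\big(f(\cdot|\mu_k^+)\,\|\,f(\cdot|\mu_k)\big),$$

which is at least $c\Gamma_t$ by (6). Concavity of $\ell$ in the weights gives

$$\ell(\theta^+)\le\ell_{t+1}+\sum_k(\beta_k^+-\beta_{k,t+1})G_{t+1}(\mu_k^+),$$

where deleted components have weight zero. Combine the two bounds. ∎

### A.2 The run until the first pruning

**Lemma 4.** *Consider any sequence of samples in $\Omega_N$ with $\|Y\|\le A\varepsilon$, for fixed $A$. Suppose that $\theta_0$ converges as $N\to\infty$ to a generic duplicated truth, that $\delta\to0$, and that $\delta/\varepsilon\to\infty$. Let $T$ be the first iteration with a pruning. Uniformly for $t\le T$, the parameter $\theta_t$ is local and*

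$$\max_k|u_k|+\rho_t=o(1),\qquad\rho_t\le C\Big(\varepsilon+\frac1{t+1}\Big).$$

*If $K=K'$, then $T=\infty$. Otherwise $T=(\tau_*+o(1))N$, where $\tau_*=\min_k\tau_k$. In that case the weights up to time $T$ equal (4) at $\tau=t/N$ up to $o(1)$, and*

$$\sum_{1/\varepsilon\le t\le T}\Gamma_t\le C\varepsilon^2/\delta.$$

*Constants may depend on $A$.*

*Proof.* We argue until $\max_k|u_k|$ first exceeds $r/2$. The estimates below show inductively that $\rho_t$, $\max_k|u_k|$ and the step sizes are $o(1)$. Hence this exit does not occur before $T$, and Lemma 3 applies throughout.

*First stage.* Put $e_t=L\varepsilon^2-\ell_t$. By (8), a large constant $L$ makes $e_t$ comparable to $(\rho_t+\varepsilon)^2$. By (6) and (7), $\|G_t\|+\|G_{t+1}\|\le C\sqrt{e_t}$. So the loss term in (11) is at most $C\varepsilon^2\sqrt{e_t}$.

If $e_t\ge L'\varepsilon^2$ with $L'$ large, then $\ell_t\le0$ and $\rho_t\ge\varepsilon$. Lemma 2 applies, and a further increase of $L'$ absorbs the loss term:

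$$e_t-e_{t+1}\ge c\Gamma_t,\qquad\Gamma_t\ge c\,e_t^{3/2}. \tag{12}$$

Let $t_1$ be the first time with $e_t<L'\varepsilon^2$. Before $t_1$, the quantity $e_t^{-1/2}$ grows by at least a constant per step. Thus $\rho_t\le C/(t+1)$ and $t_1\le C/\varepsilon$. Also, (12) gives

$$\sqrt{\Gamma_t}\le C(e_t-e_{t+1})e_t^{-3/4}\le C(e_t^{1/4}-e_{t+1}^{1/4}).$$

EM moves each weight by at most $\sqrt{\Gamma_t}$. The total movement of the weights before $t_1$ is therefore $O(e_0^{1/4}+\varepsilon)=o(1)$. Nothing is pruned, and $|u_k|^2\le\rho_t/\beta_k=o(1)$.

*Second stage.* After $t_1$, (12) and the bound on the loss term keep $e_t\le2L'\varepsilon^2$. All weights are at least $\delta/2$ until $T$. Hence

$$\rho_t+\|G_t\|\le C\varepsilon,\qquad|u_k|^2\le C\varepsilon/\beta_k=o(1).$$

This proves the first assertions. If $K=K'$, the weights remain $\pi_j+o(1)$, so $T=\infty$.

Now let $K>K'$, and restrict to $t\le\min\{T,(\tau_*+1)N\}$. The loss term in (11) is at most

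$$C\varepsilon^2\sqrt{\Gamma_{t+1}/\delta}\le\tfrac c2\Gamma_{t+1}+C\varepsilon^4/\delta .$$

Summing (11) from $\min\{t_1,\lceil1/\varepsilon\rceil\}$ onward gives $\sum\Gamma_t\le C\varepsilon^2/\delta$.

Let $l$ be the leader of $I_j$ and put $v_k=\beta_k/\beta_l$. We work as long as $\beta_l\ge\pi_j/(2K)$ in every group. The trapezoid rule gives

$$G(\mu_k)-G(\mu_l)=\tfrac12(\nabla G(\mu_k)+\nabla G(\mu_l))\cdot(\mu_k-\mu_l)+O(\varepsilon|\mu_k-\mu_l|^3).$$

Both gradients are $O(\sqrt{\Gamma_t/\beta_k})$, and $|\mu_k-\mu_l|=O(\sqrt{\varepsilon/\beta_k})$. By (6), EM therefore changes $v_k$ by at most

$$C\beta_k|G(\mu_k)-G(\mu_l)|\le C\sqrt{\varepsilon\Gamma_t}+C\varepsilon^2\sqrt{\varepsilon/\delta}.$$

By Cauchy–Schwarz, these changes sum to $O(\sqrt{\varepsilon/\delta})=o(1)$ over $O(N)$ steps.

Since $N\delta\to\infty$, shrinkage replaces $v_k$ by $(N\beta_k-\lambda+o(1))/(N\beta_l-\lambda+o(1))$. Also $1/\beta_l=\pi_j^{-1}\sum_{I_j}v_i+o(1)$. So the ratios follow, with accumulated error $o(1)$, the Euler scheme of step $1/N$ for

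$$\dot v_k=-\frac\lambda{\pi_j}(1-v_k)\sum_{i\in I_j}v_i .$$

The solution is $v_k=(w_k-z_j)/(w_l-z_j)$, where $\dot z_j=(\lambda/\pi_j)\sum_{I_j}(w_i-z_j)$. It extends slightly beyond $\tau_*$ with all $v_k\le1$. Its coordinates are positive before $\tau_*$, and exactly one crosses zero at $\tau_*$, with negative derivative.

Gronwall's inequality gives uniform convergence to this solution, which also keeps $\beta_l\ge\pi_j/(2K)$. The actual weights are positive and $\delta\to0$, so $T/N\to\tau_*$. ∎

**Proof of Proposition 1.** Repeat the first stage with $P^*$ in place of $P_N$, with $\varepsilon=0$, and without shrinkage or pruning. Then $Y=0$ and $e_t=-\ell_t\asymp\rho_t^2$. From a sufficiently close start, (12) holds at all times. Thus $\rho_t\to0$, and the weights converge after a total movement of $O(e_0^{1/4})$. They stay bounded below, so $u_k\to0$. The limit is a nearby duplicated truth, and genericity is an open condition. ∎

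**Reduction from a good start.** Population EM keeps distinct means distinct. Indeed, the updated means belong to the laws proportional to $f(\cdot|\mu_k)p^*/p_\theta$. Two such laws have a nonconstant affine log-density ratio. Their symmetrized KL divergence is then positive, and it equals the inner product of the slope with the difference of their means.

By the uniform law of large numbers on compact parameter sets, any fixed number of our iterations converges in probability to the population EM iterations. Choose $t_N\to\infty$ slowly, with $t_N\le\log N$. Then, with probability tending to one:

- the weights stay bounded below until $t_N$;
- $\theta_{t_N}$ is within $o(1)$ of the duplicated truth;
- its means are at least $1/N$ apart.

We include this event in $\Omega_N$ and restart the clock at $t_N$.

Let $d_t$ be the difference of two means in the same group. By (6),

$$|d_{t+1}|\ge(1-C\|G_t\|)|d_t|. \tag{13}$$

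In the setting of Lemma 4, $\|G_t\|$ is both $o(1)$ and $O(\varepsilon+1/(t+1))$. Hence

$$|d_{\lceil1/\varepsilon\rceil}|\ge N^{-C}. \tag{14}$$

**Proof of Theorem 1(a) and Proposition 2.** Apply Lemma 4. At time $T$, only the component attaining $\tau_*$ is deleted. The remaining parameter converges to a duplicated truth whose weights are (4) at $\tau_*$. An affine change of variables in (3) shows that its pruning times are $\tau_k-\tau_*$, so it is again generic.

Repeat until $K'$ components remain. After that, nothing is pruned. The conclusions hold along every sequence of samples in $\Omega_N\cap\{\|Y\|\le A\varepsilon\}$. This event has probability at least $1-C/A^2-o(1)$, and $A$ is arbitrary. ∎

### A.3 Proof of Theorem 1(b)

We choose constants $A,\Lambda,\kappa,R$ in this order, and then let $N\to\infty$. Put $\sigma=R\varepsilon$, where $R\ge\max\{A,1+b\}$.

**Step 1: the set of samples.** Consider the linear map that sends a bounded function $h$ to the derivatives of $\mu\mapsto\int hf(\cdot|\mu)$ up to order four at the $a_j$. It is onto, since otherwise a nontrivial combination of the functions in A1 would integrate to zero against every $h$. So there are bounded $h_2,h_4$ whose transforms satisfy

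$$g_i(a_j+u)=|u|^i+O(|u|^5),\qquad i=2,4.$$

They do not depend on $r$. We may thus assume that $r$ was chosen so that, on the balls,

$$g_2\le2|u|^2,\quad3g_2-u\cdot\nabla g_2\ge\tfrac12|u|^2,\quad u\cdot\nabla g_4\ge3g_4\ge0,\quad u\cdot\Sigma\nabla g_4\ge c|u|^4.$$

Set $h=h_2-\Lambda h_4$ and $g=g_2-\Lambda g_4$. For every $\Lambda>0$,

$$g\le2|u|^2,\qquad3g-u\cdot\nabla g\ge\tfrac12|u|^2. \tag{15}$$

Let $\mathcal E=\{\|Y-\sigma g\|\le A\varepsilon\}$. Since $P^*h=\sum_j\pi_jg(a_j)=0$, the function $p^*(1+\sigma h)$ is a density bounded by $2p^*$ for large $N$. Under this density, $Y$ has mean $\sigma g$. The variance bound in Lemma 1 then gives $\mathcal E$ probability at least $1/2$, for an $A$ independent of $\Lambda$ and $R$.

The likelihood ratio of the two sample laws has second moment $(1+\sigma^2P^*h^2)^N$ under the truth. By Cauchy–Schwarz, under the truth,

$$\Pr(\mathcal E)\ge\tfrac14\exp(-R^2P^*h^2). \tag{16}$$

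We work on $\mathcal E\cap\Omega_N$. By (7), (8) and (15), every local $\theta$ satisfies

$$\ell\le2\sigma V+CA\varepsilon\rho-c\rho^2,\qquad\|G-\sigma g\|\le A\varepsilon+C\rho, \tag{17}$$

with constants independent of $\Lambda$ and $R$.

**Step 2: confinement.** Suppose $\theta_t$ is local and $\ell_t\ge0$. Then (17) gives $\rho_t\le C\sigma$ and $\|G_t-\sigma g\|\le C\sigma$, still with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that, for $r/2\le|u|\le r$,

$$u\cdot\Sigma\nabla G_t\le\sigma(C-c\Lambda r^4)\le-\sigma.$$

In this shell $|u+\Psi|^2\le|u|^2-\sigma+O(\sigma^2)<|u|^2$. Inside the shell, means move by $O(\sigma)$. So all means stay in the balls. Since $\delta\le\sigma$ for large $N$, the parameter $\theta_{t+1}$ is local and $\rho_{t+1}+\|G_{t+1}\|\le C\sigma$.

From here on, constants may depend on $\Lambda$. Dependence on $\kappa$ or $R$ is shown by a subscript.

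**Step 3: lower bounds on $\Gamma$.** Call a local $\theta$ *central* if $c_0\rho^2<\kappa\sigma^2$. If $R\ge A/\sqrt\kappa$, central parameters satisfy

$$\|G-\sigma g\|\le C\sqrt\kappa\,\sigma. \tag{18}$$

Suppose that $\theta$ is not central, $\rho=o(1)$ and $\ell\le\kappa\sigma^2$. Then $\ell\le c_0\rho^2$ and $\|G\|\le C_\kappa\rho$. Lemma 2 gives

$$\Gamma\ge c_\kappa\sigma^3. \tag{19}$$

We claim that (19) also holds for every local $\theta$ with $\kappa\sigma^2/2\le\ell\le\kappa\sigma^2$. First, for $R\ge C/\kappa$, (17) shows that

$$\ell\ge\kappa\sigma^2/2\quad\Longrightarrow\quad\rho\le C\sigma\ \text{ and }\ V\ge\kappa\sigma/8. \tag{20}$$

It remains to treat central $\theta$. Choose $\eta_0>0$ such that $|\nabla g|\ge|u|$ for $|u|\le\eta_0$. For $|u|>\eta_0$, (15) gives $|g|+|\nabla g|\ge\eta_0^2/6$. For small $\kappa$, (18) now implies

$$|\nabla G(\mu_k)-\nabla G(a_j)|\ge\tfrac12\sigma|u_k|\quad\text{if }|u_k|\le\eta_0,$$

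$$|G(\mu_k)|+|\nabla G(\mu_k)|\ge c\sigma\quad\text{if }|u_k|>\eta_0.$$

Square these bounds, sum with weights $\beta_k$, and use (10). This yields $\sigma^2V\le C(\Gamma+\sigma^4)$. With (20), the claim follows.

**Step 4: the run reaches $\ell\ge\kappa\sigma^2$.** The run coincides with the run for the larger threshold $\sqrt\varepsilon$ until the latter first prunes. We may therefore apply Lemma 4 on the window $1/\varepsilon\le t\le\tau_*N/2$. There the weights are bounded below, $u_k=o(1)$, and

$$\rho_t+\|G_t\|\le C_R\varepsilon,\qquad\sum_t\Gamma_t\le C_R\varepsilon^{3/2}.$$

Suppose $\ell_t<\kappa\sigma^2$ throughout the window. By (19), only $O(\varepsilon^{-3/2})=o(N)$ of its iterates are not central.

Since $K>K'$, some group $I_j$ contains two means. At a central iterate, (6) and (18) show that the Jacobian of $\Psi$ on the segment between them is

$$\sigma\big(2\Sigma(a_j)+O(\sqrt\kappa)+o(1)\big).$$

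Fix $\kappa$ small enough for Step 3 and for this to imply $|d_{t+1}|\ge(1+c\sigma)|d_t|$. At the other iterates use (13). By (14), at the end of the window,

$$\log|d_t|\ge-C_R\log N-o(\varepsilon N)+c\sigma N\longrightarrow\infty.$$

This is impossible, since $|d_t|\le2r$. Hence $\ell_t\ge\kappa\sigma^2$ at some time in the window.

**Step 5: the run stays above $\kappa\sigma^2/2$.** While $\ell_t\ge\kappa\sigma^2/2$, Step 2 keeps the iterates local. In Lemma 3, shrinkage costs at most $C\varepsilon^2\sigma=C\sigma^3/R^2$ per iteration. Pruning occurs at most $K$ times, at a total cost of at most $C\delta\sigma\le C(1+b)\sigma^2/R$.

Take $R=C_\kappa(1+b)$, with $C_\kappa$ large enough to meet the earlier requirements and the following two:

- The total pruning cost is at most $\kappa\sigma^2/4$.
- By (19), the EM gain exceeds the shrinkage cost whenever $\kappa\sigma^2/2\le\ell_t\le\kappa\sigma^2$.

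Apart from pruning, $\ell_t$ can then decrease only from a value above $\kappa\sigma^2$, and only by $O(\sigma^3)$ in one step. By induction, at all times after the one found in Step 4,

$$\ell_t\ge\tfrac34\kappa\sigma^2-O(\sigma^3)\ge\tfrac12\kappa\sigma^2.$$

**Step 6: a redundant component remains.** Let $\bar\beta$ be the total weight outside the heaviest component of each group. Each heaviest component $l$ has $\beta_l\ge c$ and $\beta_l|u_l|\le\rho+\bar\beta$. Hence

$$V\le\bar\beta+C(\rho+\bar\beta)^2.$$

By (20), $\bar\beta\ge c_\kappa\sigma$. So some component besides the $K'$ heaviest members of the groups has weight at least $c_\kappa\varepsilon/K$. Before the time found in Step 4, all weights are bounded below by a constant. The probability bound follows from (16) and $\Pr(\Omega_N)\to1$. ∎

### A.4 Proof of Theorem 2

By tightness and a subsequence argument, it suffices to treat sequences of samples in $\Omega_N$ with $\|Y\|\le A\varepsilon$ and $\zeta_N\to\zeta\ne\zeta^*(b)$.

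**The recursion.** Put $\chi=2x^2-1$. Then

$$\phi_\mu=1+2\mu x+\mu^2\chi,\qquad\Sigma(\mu)=\tfrac12(1-\mu^2),\qquad P_N\chi=\varepsilon\zeta_N.$$

Under $p^*$, the functions $1,x,\chi$ are orthogonal, with squared norms $1,\frac12,1$.

Write $m=\sum_k\beta_k\mu_k$ and $V=\sum_k\beta_k\mu_k^2=\varepsilon s$, so that $y=2mx+V\chi$. EM sets $m=P_Nx=O(\varepsilon)$, and shrinkage changes $m$ by $O(\varepsilon^2)$. While $s$ is bounded and nothing has been pruned, expansion of $G=P_N[\phi_\mu/(1+y)]-1$ gives

$$G(\mu)=\varepsilon(\zeta_N-s)\mu^2+O(\varepsilon^2),\qquad\Psi(\mu)=\varepsilon(\zeta_N-s)\mu(1-\mu^2)+O(\varepsilon^2), \tag{21}$$

in $C^1[-1,1]$.

Let $(\beta,\mu)$ be the lighter component, and put $n=N\beta$ and $Q(s)=s(\zeta-s)$. The heavier mean is $(m-\beta\mu)/(1-\beta)=O(\sqrt\varepsilon)$. It follows that

$$\beta\mu^2=(1-\beta)\varepsilon s+o(\varepsilon),\qquad\sum_k\beta_k\mu_k^4=\varepsilon s\mu^2+o(\varepsilon). \tag{22}$$

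By (6) and (21), EM changes $V$ by $\varepsilon(\zeta-s)\sum_k\beta_k\mu_k^2(2-\mu_k^2)+o(\varepsilon^2)$. It changes $n$ by $Q(s)+O(\beta)+o(1)$.

Shrinkage then changes $n$ by $-\lambda_t+O(\beta)$, where $\lambda_t=n^+-\omega(n^+)\in(0,\frac12)$ and $n^+$ is the count after EM. It therefore changes $V$ by $-\varepsilon^2\lambda_t\mu^2+o(\varepsilon^2)$. Altogether,

$$\Delta s=\varepsilon\big[2Q(s)(1-\mu^2)+(Q(s)-\lambda_t)\mu^2+o(1)\big], \tag{23}$$

$$\Delta n=Q(s)-\lambda_t+O(\beta)+o(1). \tag{24}$$

Lemma 4, with threshold $\sqrt\varepsilon$, shows that $s$ is bounded at time $\lceil1/\varepsilon\rceil$. It stays bounded, because (23) is negative for $s\ge|\zeta|+1$.

Every fixed level $s_1\in(0,\zeta)$ is reached or exceeded at some time between $1/\varepsilon$ and $\tau_*N/2$. Otherwise, since both means are $o(1)$ there, (21) would give $|d_{t+1}|\ge(1+c\varepsilon)|d_t|$ throughout. This contradicts (14) and $|d_t|\le2$.

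Finally, $Q(s)>\frac12$ is equivalent to $\zeta>s+1/(2s)$, and $\zeta^*(b)=\inf_{s>b}\{s+1/(2s)\}$.

**Case $\zeta>\zeta^*(b)$.** Choose $s_1>b$ with $Q(s_1)>\frac12$. By (23), $\Delta s>0$ in a fixed neighborhood of $s_1$, and always $\Delta s=O(\varepsilon)$. Thus $s\ge s_1$ persists once it holds. By (22) and $|\mu|\le1$, we have $\beta\ge(s_1-o(1))\varepsilon$. EM multiplies $\beta$ by $1+O(\varepsilon)$, so its output exceeds $\delta$. Nothing is ever pruned.

**Case $\zeta<\zeta^*(b)$.** Suppose that nothing is ever pruned. We first show that, for some $\gamma>0$,

$$Q(s_t)\le\tfrac12-\gamma\qquad\text{for all }t\ge\tau_*N/2. \tag{25}$$

If $\zeta<\sqrt2$, this follows from $Q\le\zeta_+^2/4$.

Otherwise, the larger root $s_+$ of $Q=\frac12$ satisfies $s_+<b$. Since $\beta\ge(b-o(1))\varepsilon$, we have $\mu^2\le s/b+o(1)$. Choose $s_1\in(s_+,b)$ so close to $s_+$ that

$$2Q(s_1)(1-s_1/b)>\tfrac12-Q(s_1).$$

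Then (23) is positive near $s_1$, so $s\ge s_1$ persists. As $Q$ decreases beyond $s_+$, (25) follows.

By Lemma 4, $\beta$ is $O(\sqrt\varepsilon)$ at some time $(\tau_*+o(1))N$. The FAB update and (21) give

$$n_{t+1}/n_t\le\exp\big(C\varepsilon-1/(3n_t)\big).$$

Hence $n_t$ decreases geometrically once $n_t\le c\sqrt N$, for a small constant $c$. Above that level $\lambda_t=\frac12+o(1)$, so (24) and (25) give $\Delta n\le-\gamma/2$. Thus $n_t\to0$ as $t\to\infty$. Since $\delta>0$, the component is pruned, which is a contradiction. ∎
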